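# Estimation of extreme conditional value-at-risk and expected shortfall without a volatility model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage estimators of extreme conditional value-at-risk (CVaR) and conditional expected shortfall (CES) filter a return series and extrapolate the tail of the residuals. Their theory presumes a correctly specified filter. We show that no specification is needed. Suppose that returns have Pareto-type conditional tails with index $\alpha$, and that the part of volatility not bounded by its previous value and by recent returns has a moment of order $\alpha$. Then one estimator is ratio consistent for CVaR and CES given the entire past, for every such stationary ergodic process, at tail probabilities as small as any power of $1/n$. There are no Markov, smoothness or mixing conditions, and volatility may be latent. The moment order $\alpha$ cannot be lowered. Under stronger tail and moment conditions, the violation probability is correct up to a polynomially small relative error, even without stationarity. We also show that the Hill estimator computed from a wrong GARCH(1,1) filter has the same limit law as for independent data.

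**Keywords and phrases.** conditional value-at-risk, conditional expected shortfall, extreme value theory, misspecified filters, universal consistency.

**JEL classifications.** C14, C22, C58.

**AMS-MS classifications.** Primary: 62G32, 62M20, 62G20.

## 1 Introduction

Market risk is commonly summarized by conditional value-at-risk (CVaR) and conditional expected shortfall (CES). Let $Y_t$, $t\in\mathbb Z$, be the negative log-return on an asset. Let $\mathbf X_t\in\mathbb R^d$ be a vector, known at the end of period $t-1$, that contains $Y_{t-1}$ and possibly other variables, and put $\mathcal F_{t-1}=\sigma(\mathbf X_t,\mathbf X_{t-1},\dots)$. At level $a=1-p$, the $a$-CVaR and the $a$-CES are
$$q_t(p)=\inf\{y:P(Y_t>y\mid\mathcal F_{t-1})\le p\},\qquad E_t(p)=E(Y_t\mid Y_t>q_t(p),\mathcal F_{t-1}).\tag{1}$$
We study the extreme case, in which $p\to0$ as the sample size $n$ grows, possibly much faster than $1/n$.

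The standard method, due to McNeil and Frey (2000), standardizes the returns with a fitted model and applies extreme value theory to the residuals. Martins-Filho, Yao and Torero (2018), henceforth MYT, proved asymptotic normality for a nonparametric version of it in the model
$$Y_t=m(\mathbf X_t)+h^{1/2}(\mathbf X_t)z_t,\tag{2}$$
with independent and identically distributed (IID) $z_t$. They require mixing, more than four moments, and $2d$ derivatives of $m$ and $h$, and they single out the dependence on $d$ as the problem to be solved. In GARCH and stochastic volatility models, however, no finite number of lags suffices. MYT also report that their estimators behave well in a GARCH-type simulation design that (2) excludes. This raises a more basic question: how much must be known about volatility in order to estimate (1)?

The existing theory of the two-stage method relies on a first stage that recovers the innovations. This is so for parametric filters (Chan et al., 2007; Hoga, 2019), for nonparametric ones (Ahmad et al., 2020), in the general framework of Girard et al. (2021), and for ergodic functional covariates (Chaouch and Bouchentouf, 2026). The Hill (1975) estimator is known to tolerate an unmodeled scale that is bounded or has enough moments (Einmahl et al., 2016; Kulik and Soulier, 2011). The scale of a GARCH process is too heavy-tailed for such arguments. Nelson (1992) showed that a wrong ARCH filter can recover volatility, but only as the sampling interval shrinks to zero.

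Two other lines of work avoid models. Ornstein (1978) and Morvai et al. (1997) estimate the conditional law of any stationary ergodic process. Their convergence is in the weak topology, which gives no relative accuracy as $p\to0$. Adaptive conformal inference (Gibbs and Candès, 2021) controls violation frequencies under arbitrary dependence, but it learns from observed violations and so cannot reach $p\ll1/n$. Pasche et al. (2025) combine conformal prediction with tail extrapolation. Their guarantee is marginal and presupposes a valid confidence interval for an extreme quantile of the scores.

We obtain four results.

a) An explicit estimator is ratio consistent for both quantities in (1), at every polynomially small $p$, over a class that contains heavy-tailed GARCH, nonlinear GARCH and stochastic volatility processes. This is the main result (Theorem 2). To our knowledge it is the first for extreme conditional risk measures that needs no model of the dynamics.

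b) The moment condition that defines this class is sharp, and no rate of convergence is possible in it (Theorem 3). Conditioning on too few lags gives a CVaR of the wrong order of magnitude (Theorem 4).

c) Under additional tail and moment conditions, the violation probability of the estimator is $p(1+O(n^{-c}))$, without stationarity or mixing and for $p$ far below $1/n$ (Theorem 5).

d) The usual confidence interval for the tail index of GARCH(1,1) residuals remains valid when the GARCH model is wrong (Theorem 1).

Section 2 gives the restrictions on the tail and defines the estimators. Section 3 gives the restrictions on volatility and the main theorems. Section 4 contains the negative results, Section 5 treats backtesting, and Section 6 concludes. All proofs are in the Appendix.

## 2 Estimation of $a$-CVaR and $a$-CES

Throughout, $C$ and $c$ are positive constants that may change from line to line. Let $\mathcal G_t\supseteq\mathcal F_t$ be a filtration that may include unobserved variables, and write
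$$Y_t=\sigma_t\varepsilon_t,\qquad \sigma_t>0\ \text{ and }\ \mathcal G_{t-1}\text{-measurable}.\tag{3}$$

**Assumption FR1:** There are $\alpha>0$, $\mathcal G_{t-1}$-measurable variables $c_t\in(0,C]$, and nonrandom functions $\phi,\psi$ such that, almost surely, for all $t$ and $x>0$:

a) $|x^\alpha P(\varepsilon_t>x\mid\mathcal G_{t-1})-c_t|\le\phi(x)$, where $\phi$ is bounded and decreases to $0$ as $x\to\infty$;

b) $P(|\varepsilon_t|\le x\mid\mathcal G_{t-1})\le\psi(x)$, where $\psi(x)\to0$ as $x\to0$.

We put $\gamma=1/\alpha$, which is $-k_0$ in the notation of MYT. The next assumption is used only in Theorems 1 and 5.

**Assumption FR2:** $\phi(x)\le Cx^{-\beta}$ for some $\beta>0$.

**Remarks on FR1 and FR2:** 1. The $\varepsilon_t$ need not be independent, be identically distributed, or have a variance.

2. Let $Y_t=m_t+h_t^{1/2}z_t$, where $m_t$ and $h_t>0$ are arbitrary $\mathcal G_{t-1}$-measurable variables. Suppose $z_t$ is independent of $\mathcal G_{t-1}$, with a continuous distribution function $F$ and $1-F(x)\sim cx^{-\alpha}$. Take $\sigma_t=|m_t|+h_t^{1/2}$ and $\varrho_t=h_t^{1/2}/\sigma_t$, so that $\varepsilon_t=\pm(1-\varrho_t)+\varrho_tz_t$. Then FR1 a) holds with $c_t=c\varrho_t^\alpha$. For $x<1$, the event $|\varepsilon_t|\le x$ confines $z_t$ to an interval of length $2\sqrt x$ if $\varrho_t\ge\sqrt x$, and forces $|z_t|\ge x^{-1/2}-2$ otherwise. Hence FR1 b) holds.

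3. If moreover $1-F(x)=cx^{-\alpha}(1+O(x^{-\beta_0}))$, then FR2 holds with $\beta=\min(\beta_0,1)$, and with $\beta=\beta_0$ when $m_t=0$.

The first stage is a GARCH(1,1) filter that is not assumed to describe the data. For $\theta=(\omega,b,\lambda)\in\Theta=(0,\infty)^2\times(0,1)$, let
$$s_t^2=s_t^2(\theta)=\omega+b\sum_{j\ge1}\lambda^{j-1}Y_{t-j}^2,\qquad\text{so that}\qquad s_{t+1}^2=(1-\lambda)\omega+bY_t^2+\lambda s_t^2.\tag{4}$$
Let $\hat s_t$ be the version with the sum cut at $\ell=\lceil\log^2n\rceil$, and let $\hat e_t=Y_t/\hat s_t$. A forecast for date $T$ uses the window $T-n,\dots,T-1$ and the $\ell$ observations before it. Except in Theorem 1, $\theta$ is fixed arbitrarily.

To motivate the second stage, put
$$R_t=\sigma_t/s_t,\qquad w_t=c_tR_t^\alpha,\qquad v_t=E(w_t\mid\mathcal F_{t-1}).$$
If $R_t^\alpha$ is integrable, then $P(Y_t>s_tx\mid\mathcal F_{t-1})\approx v_tx^{-\alpha}$ for large $x$. For a high threshold $u$ this gives
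$$q_t(p)\approx s_t\,u\,(\pi_t/p)^\gamma,\qquad \pi_t=P(Y_t>s_tu\mid\mathcal F_{t-1}).\tag{5}$$
The errors of the filter then affect $\pi_t$ but not $\gamma$, and we estimate the two separately.

Let $N_T(x)$ be the number of residuals in the window that exceed $x$, and let $u=n^\nu$ with $\nu>0$. We estimate $\gamma$ from two distant thresholds, in the spirit of de Haan and Resnick (1980):
$$\hat\gamma_T=\frac{\log u}{\log\{N_T(u)/N_T(u^2)\}},\tag{6}$$
with $\hat\gamma_T=0$ if this is undefined.

We estimate $\pi_T$ from the dates whose recent history resembles that of $T$, as in Morvai et al. (1997). For each $n$, let the *pattern* $\xi_t$ be a fixed function of $(\mathbf X_t,\dots,\mathbf X_{t-\ell+1})$ with at most $n^{1/8}$ values, chosen so that $\sigma(\xi_t)$ increases to $\mathcal F_{t-1}$ as $n\to\infty$. For example, round the coordinates of the last $k$ vectors down to multiples of $2^{-k}$ and clip them to $[-k,k]$, with $k$ as large as the bound allows.

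Let $\tau_1(T)>\tau_2(T)>\cdots$ be the dates $t<T$ with $\xi_t=\xi_T$, and suppose that $M_T$ of them lie in the window. With $\eta=n^{-1/2}$, $\eta_i=\eta(1-\eta)^{i-1}$ and $\underline\pi=n^{-1/3}$, put
$$\hat\pi_T=\underline\pi+\sum_{i=1}^{M_T}\eta_i\,1\{\hat e_{\tau_i(T)}>u\}.\tag{7}$$
Our estimators of $a$-CVaR and $a$-CES are
$$\hat q_T(p)=\hat s_T\,u\,(\hat\pi_T/p)^{\hat\gamma_T},\qquad \hat E_T(p)=\hat q_T(p)/(1-\hat\gamma_T),\tag{8}$$
with $\hat E_T(p)=\infty$ if $\hat\gamma_T\ge1$.

Any $\nu\le1/(5\alpha)$ will do. If no upper bound on $\alpha$ is known, we use $\hat\nu=1/\hat\jmath$, where $\hat\jmath$ is the smallest integer $j\ge1$ with $N_T(n^{1/j})\ge n^{4/5}$, and $\hat\jmath=1$ if there is none.

## 3 Asymptotic characterization of the proposed estimators

### 3.1 Assumptions and moments of the filtering error

**Assumption A1($r$):** 1) For some $C$ and $L$, the variables
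$$\zeta_{t+1}=\Big(\sigma_{t+1}-C\sigma_t-C\sum_{j=0}^{L}|Y_{t-j}|\Big)_+$$
satisfy $\sup_tE\zeta_t^r<\infty$; 2) $\sup_tE|Y_t|^\delta<\infty$ for some $\delta\in(0,2]$.

**Assumption A2:** $\{(\mathbf X_t,\sigma_t,c_t)\}$ is strictly stationary and ergodic.

A1 limits only how fast volatility can rise, and $C$ and $L$ need not be known. In the setting of Remark 2, $\zeta_t$ is bounded in each of the following cases:

- model (2), with $h$ bounded and $|m|$ growing at most linearly in the lagged returns;
- ARMA–GARCH models whose first ARCH and GARCH coefficients are positive;
- any process with bounded $m_t$ and $h_{t+1}\le C(1+h_t+Y_t^2)$, which includes threshold and regime-switching GARCH(1,1) and all the simulation designs of MYT.

Since $\zeta_t\le\sigma_t$, part 1) also holds for every $r$ under stationary lognormal stochastic volatility, whatever its memory.

**Lemma 1.** *Under FR1 b) and A1($r$), $\sup_tER_t^r<\infty$ for every $\theta\in\Theta$.*

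The reason is that a filter which badly understates $\sigma_t$ will very probably meet a return that is large relative to $s_t$, and it then catches up in one step. For a GARCH process $E\sigma_t^\alpha=\infty$, yet $\sigma_t/s_t$ has moments of all orders, for every $\theta$.

### 3.2 Asymptotic normality of the Hill estimator under a wrong filter

We first consider the usual two-stage method. Let $\hat\theta$ be any estimator, for instance a quasi-likelihood estimator computed from the same sample. Let $\hat e_{(1)}\le\dots\le\hat e_{(n)}$ be the ordered values of $Y_t/\hat s_t(\hat\theta)$, $1\le t\le n$. The estimators of Hill (1975) and Weissman (1978) are
$$\tilde\gamma=\frac1N\sum_{i=1}^N\log\frac{\hat e_{(n-i+1)}}{\hat e_{(n-N)}},\qquad \tilde q(p)=\hat s_{n+1}(\hat\theta)\,\hat e_{(n-N)}\Big(\frac N{np}\Big)^{\tilde\gamma}.$$

**Theorem 1.** *Assume FR1, FR2, A1($\alpha+\beta$) and A2. Suppose that $\hat\theta\overset p\to\theta^*$ for some $\theta^*\in\Theta$, that $N\to\infty$, and that $\sqrt N(N/n)^{\beta\gamma}\to0$. Then*

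*a) $\sqrt N(\tilde\gamma-\gamma)\overset d\to\mathcal N(0,\gamma^2)$;*

*b) if $p\to0$ and $\log(N/(np))=o(\sqrt N)$, then, with $v_t$ evaluated at $\theta^*$,*
$$\tilde q(p)/q_{n+1}(p)=(Ev_1/v_{n+1})^\gamma(1+o_p(1)).$$

**Remark:** Since $\beta$ can be reduced, A1($r$) for any $r>\alpha$ suffices for a suitable $N$. If $m_t=0$ and $\zeta_t$ is bounded, then both the limit in a) and the condition on $N$ are those for observed IID innovations. Part b) shows that the usual CVaR estimator has the right order, but is consistent only if $v_t$ is constant. The factor $\hat\pi_T$ in (8) removes this error.

### 3.3 Consistency of the estimators of $a$-CVaR and $a$-CES

**Theorem 2.** *Assume FR1, A1($\alpha$) and A2, and let $0<\nu\le1/(5\alpha)$ or $\nu=\hat\nu$. For every $A>0$ and every sequence $\bar p_n\to0$ with $\bar p_n\ge n^{-A}$,*
$$\sup_{n^{-A}\le p\le\bar p_n}\Big|\frac{\hat q_{n+1}(p)}{q_{n+1}(p)}-1\Big|\overset p\to0.$$
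*If $\alpha>1$, the same holds for $\hat E_{n+1}(p)/E_{n+1}(p)$.*

With $\nu=\hat\nu$, the estimator uses no information about the process. The target conditions on the infinite past, and $d$ is arbitrary. When volatility is latent, the target is the CVaR that would be computed by someone who knew the law of the process and solved the filtering problem exactly.

## 4 Necessity of the restrictions

The next theorem shows that Theorem 2 cannot be improved in either its moment condition or its conclusion. In this section $\mathbf X_t=Y_{t-1}$.

**Theorem 3.** *Fix $\alpha>0$ and $p_n\to0$, and let $Q_n=Q_n(Y_{1-n},\dots,Y_n)$ be any estimators.*

*a) Suppose that $Q_n/q_{n+1}(p_n)\overset p\to1$ for every process that satisfies FR1 with a tail index below $\alpha$, satisfies A2, and has bounded $\sigma_t$ and IID $\varepsilon_t$. Then there is a process satisfying FR1 with index $\alpha$, FR2, A2, and A1($r$) for every $r<\alpha$, for which $Q_n/q_{n+1}(p_n)\overset p\to\infty$ along a subsequence.*

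*b) For every positive sequence $\delta_n\to0$, there is a process satisfying FR1 with index $\alpha$, FR2 and A2, with $|\log\sigma_t|\le1$, for which $Q_n/q_{n+1}(p_n)-1$ is not $O_p(\delta_n)$.*

*In both parts the $\varepsilon_t$ are IID and $\sigma_t$ is a function of past returns.*

The diagonal constructions follow the tradition of Bailey (1976), Ryabko (1988) and Devroye (1982).

We next show that the memory in (4) cannot be replaced by flexibility in a few lags. Let $Y_t=h_t^{1/2}z_t$ be a stationary GARCH(1,1) process, with $h_t=\omega_0+b_0Y_{t-1}^2+\lambda_0h_{t-1}$ and positive coefficients. Let $z_t$ have a bounded, continuous, positive and symmetric density $f$, with $P(z_t>x)\sim cx^{-\alpha}$. Suppose that $\kappa\in(0,\alpha)$ solves $E(b_0z_t^2+\lambda_0)^{\kappa/2}=1$. By Kesten (1973) and Goldie (1991),
$$P(h_t^{1/2}>x)\sim c_0x^{-\kappa}\quad\text{for some }c_0>0.$$
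Let $f_L$ be the density of $\mathbf Y_t=(Y_{t-L},\dots,Y_{t-1})$.

**Theorem 4.** *Let $1\le L<\alpha-\kappa$.*

*a) There is $C_L>0$ such that, for every $\mathbf x$,*
$$P(Y_t>y\mid\mathbf Y_t=\mathbf x)\sim C_L\,y^{-\kappa-L}/f_L(\mathbf x)\quad\text{as }y\to\infty.$$

*b) If measurable functions $Q_p$ satisfy $P(Y_t>Q_p(\mathbf Y_t))=O(p)$, then $Q_p(\mathbf Y_t)/q_t(p)\overset p\to\infty$ as $p\to0$.*

In this range each lag raises the tail index by exactly one, as conditioning does for elliptical vectors (Usseglio-Carleve, 2018). A forecast based on $L$ lags cannot have both the right violation rate and the right order of magnitude. For integrated GARCH we have $\kappa=2$, so under the condition $\alpha>4$ of MYT this applies to both one and two lags.

## 5 Backtesting

Ratio consistency does not by itself control the violation probability $P(Y_T>\hat q_T(p))$. The samples on which the estimate is much too small may be rare and still far more likely than $p$. The next assumption allows us to control them, and it does not involve stationarity.

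**Assumption A3:** For every $r>0$, A1($r$) holds and $\sup_tE(\sigma_t^{-r}+c_t^{-r})<\infty$. Also, $P(|\varepsilon_t|>x\mid\mathcal G_{t-1})\le Cx^{-\delta}$.

With $m_t=0$ and Student-t innovations, A3 holds for lognormal stochastic volatility. It also holds for GARCH(1,1) with predictable coefficients that move arbitrarily in a compact subset of $(0,\infty)^3$, provided A1 2) holds.

**Theorem 5.** *Assume FR1, FR2 and A3. Let $0<\nu\le1/(5\alpha)$, $A\ge1/3$ and $n^{-A}\le p\le n^{-1/3}$.*

*a) There are $C,c>0$, depending only on $A$, $\nu$, $\theta$ and the bounds in the assumptions, such that*
$$\Big|\frac1{np}\sum_{T=n+1}^{2n}P\big(Y_T>\hat q_T(p)\big)-1\Big|\le Cn^{-c}.$$

*b) If A2 also holds, then $P(Y_{n+1}>\hat q_{n+1}(p))=p(1+O(n^{-c}))$ and*
$$P\big(1\{Y_{n+1}>\hat q_{n+1}(p)\}\ne1\{Y_{n+1}>q_{n+1}(p)\}\big)=o(p).$$
*The last relation also holds with $\nu=\hat\nu$.*

Consider a backtest over $O(1/p)$ dates, so that the expected number of violations is bounded. By b) and a union bound, with probability tending to one, the estimated CVaR is violated on exactly the same dates as the true CVaR. Every test based on the violations, including the count and duration tests used by MYT, then returns the same verdict for both.

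## 6 Summary and conclusion

Extreme CVaR and CES can be estimated consistently without a model for volatility. A filter with geometric memory, right or wrong, leaves residuals with the correct tail index. Its remaining error is a predictable factor, which can be learned at a moderate threshold and carried to extreme levels. This works when $\zeta_t$ has a moment of order $\alpha$, and no method works for all processes with only lower moments.

The results have limits. The conditional tail index is assumed constant, and light tails are excluded. The exponents in Section 2 were chosen to keep the proofs short, and we make no claim about finite sample performance. By Theorem 3 b), a rate for the CVaR itself, such as that of MYT, requires further structure.

## Appendix – Proofs

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-B})$ for every $B$. We use the martingale central limit theorem and Rosenthal's inequality (Hall and Heyde, 1980, Corollary 3.1 and Theorem 2.12). The latter states that, for martingale differences $U_t$ and $k\ge2$,
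$$E\Big|\sum U_t\Big|^k\le C_k\Big\{E\Big(\sum E(U_t^2\mid\mathcal G_{t-1})\Big)^{k/2}+\sum E|U_t|^k\Big\}.$$
We also use the lemma of Breiman (1965). If $U\ge0$ has $P(U>y)\sim cy^{-k}$, and $V$ is independent of $U$ with $EV_+^{k'}<\infty$ for some $k'>k$, then $P(UV>y)\sim c\,EV_+^k\,y^{-k}$.

By FR1 a),
$$|x^\alpha P(Y_t>s_tx\mid\mathcal G_{t-1})-w_t|\le\Phi_t(x):=R_t^\alpha\phi(x/R_t).\tag{9}$$

**Lemma 1.** *Proof.* By A1 2), $\sup_tEs_t^\delta<\infty$, so $s_t$ is finite. By (4), $s_{t+1}\ge c\max(1,s_t,|Y_t|,\dots,|Y_{t-L}|)$. Since $\sigma_t/|Y_t|=1/|\varepsilon_t|$,
$$R_{t+1}\le C\{1+\zeta_{t+1}+\min(R_t,1/|\varepsilon_t|)\}.$$
Let $x\in(0,1)$ and $J_t=1\{|\varepsilon_t|\le x\}$. For some $C_1\ge1$ that does not depend on $x$,
$$R_{t+1}^r\le C_1(x^{-r}+\zeta_{t+1}^r)+C_1J_tR_t^r.$$
Choose $x$ with $C_1\psi(x)\le1/2$. Almost surely $J_{t-j}=0$ for some $j\ge1$, so iteration gives
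$$R_t^r\le\sum_{j\ge0}C_1^{j+1}(x^{-r}+\zeta_{t-j}^r)J_{t-1}\cdots J_{t-j}.$$
The variable $\zeta_{t-j}$ is $\mathcal G_{t-j-1}$-measurable. Successive conditioning therefore bounds the mean of the $j$th term by $C_12^{-j}(x^{-r}+\sup_tE\zeta_t^r)$. ∎

**Lemma 2.** *a) Assume A1 2), and let $\mathcal B\subset\Theta$ be compact. Then w.o.p. $(1-1/n)s_t\le\hat s_t\le s_t$ for all $1\le t\le2n$ and $\theta\in\mathcal B$.*

*b) Assume FR1, A1($\alpha$) and A2. Almost surely, $0<v_t<\infty$ and, as $x\to\infty$ and $p\to0$,*
$$P(Y_t>s_tx\mid\mathcal F_{t-1})\sim v_tx^{-\alpha},\qquad q_t(p)\sim s_t(v_t/p)^\gamma.$$
*If $\alpha>1$, then also $E_t(p)\sim q_t(p)/(1-\gamma)$.*

*Proof.* a) Let $\bar\theta$ be the coordinatewise supremum of $\mathcal B$. Then $0\le s_t^2-\hat s_t^2\le\bar\lambda^\ell s_{t-\ell}^2(\bar\theta)$. This exceeds $\min_{\mathcal B}\omega/n$ with probability at most $C(n\bar\lambda^\ell)^{\delta/2}$.

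b) By Lemma 1 and dominated convergence, $E(\Phi_t(x)\mid\mathcal F_{t-1})\downarrow0$. Thus (9) gives the first relation. The others follow by inversion and integration. ∎

**Theorem 1.** *Proof.* By Lemma 2 a), replacing $\hat s_t$ by $s_t$ changes the logarithm of each positive order statistic by $O(1/n)$, with probability tending to one. We may therefore work with $s_t$.

Put $r=\alpha+\beta$ and $u=(nEw_1(\theta^*)/N)^\gamma$, so that $u^{-\beta}=o(N^{-1/2})$. Let $\varphi_0(x)=1\{x>1\}$ and $\varphi_1(x)=1\{x>1\}\log x$. For $i=0,1$ define
$$\varphi_{it}(\theta)=\varphi_i\Big(\frac{Y_t}{us_t(\theta)}\Big),\qquad S_i(\theta)=\sum_{t=1}^n\varphi_{it}(\theta),\qquad Z_i(\theta)=\frac1{\sqrt N}\sum_{t=1}^n\{\varphi_{it}(\theta)-E(\varphi_{it}(\theta)\mid\mathcal G_{t-1})\}.$$
Integrating (9) and using FR2 gives, for integers $k\ge1$,
$$E(\varphi_{it}^k(\theta)\mid\mathcal G_{t-1})=(k!\gamma^k)^iw_t(\theta)u^{-\alpha}+O(R_t^r(\theta)u^{-r}).\tag{10}$$

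*Step 1: equicontinuity.* We claim that for any $\theta^\circ\in\Theta$ and any random $\theta_n\overset p\to\theta^\circ$,
$$Z_i(\theta_n)-Z_i(\theta^\circ)\overset p\to0.\tag{11}$$
Fix a closed cube $\mathcal B\subset\Theta$ centered at $\theta^\circ$. Since $s_t$ increases in each coordinate of $\theta$, $\bar R_t=\sup_{\mathcal B}R_t$ is attained at a fixed corner, and $E\bar R_t^r<\infty$. Also, for some $\bar\lambda<1$,
$$D_t:=\sup_{\mathcal B}|\nabla\log s_t|\le C+C\sum_jj\min(1,\bar\lambda^jY_{t-j}^2),$$
which has all moments by A1 2). Hence $H_t=\bar R_t^\alpha(1+D_t)+\bar R_t^r$ is integrable, and $|w_t(\theta)-w_t(\theta')|\le CH_t|\theta-\theta'|$ on $\mathcal B$.

Multiply the $t$th summand of $Z_i$ by the predictable indicator of $\{H_1+\dots+H_t\le2nEH_1\}$. By the ergodic theorem, this changes nothing with probability tending to one.

Let $\theta\le\theta'$ coordinatewise, and put $\Delta_t=\varphi_{it}(\theta)-\varphi_{it}(\theta')\ge0$. Since $\Delta_t^2\le\varphi_{it}^2(\theta)-\varphi_{it}^2(\theta')$, (10) gives
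$$E(\Delta_t+\Delta_t^2\mid\mathcal G_{t-1})\le CH_tu^{-\alpha}(|\theta-\theta'|+u^{-\beta}),\qquad E\Delta_t^{16}\le Cu^{-\alpha}.\tag{12}$$
By Rosenthal's inequality,
$$\|Z_i(\theta)-Z_i(\theta')\|_{16}\le C(|\theta-\theta'|+u^{-\beta})^{1/2}+CN^{-7/16}\le C(|\theta-\theta'|+1/N)^{1/4}.$$

Take a cube of small side $\rho$ centered at $\theta^\circ$, and divide it dyadically until the side lies in $[1/N,2/N)$. Link the lower corner of each cell to the lower corner of its parent. In the last generation, also link the lower and upper corners of each cell. All linked pairs are ordered, and generation $j$ has $O(8^j)$ links. The sum over generations of the largest increment therefore has $L^{16}$ norm at most
$$C\sum_j2^{3j/16}(\rho2^{-j})^{1/4}\le C\rho^{1/4}.$$
For $\theta$ in a last-generation cell with corners $\theta_-\le\theta_+$, monotonicity and (12) give
$$|Z_i(\theta)-Z_i(\theta_-)|\le|Z_i(\theta_+)-Z_i(\theta_-)|+C\sqrt N(1/N+u^{-\beta}).$$
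The last term tends to zero. Letting $n\to\infty$ and then $\rho\to0$ proves (11).

*Step 2: the limit at $\theta^*$.* By (10), $\varphi_{1t}-\gamma\varphi_{0t}$ has conditional mean $O(R_t^ru^{-r})$ and conditional second moment $\gamma^2w_tu^{-\alpha}+O(R_t^ru^{-r})$. The squared mean is also $O(R_t^ru^{-r})$: use the first bound if $R_t\le u$ and the second otherwise. By the ergodic theorem, the conditional variances of the summands of $(Z_1-\gamma Z_0)(\theta^*)$ add up to $\gamma^2+o_p(1)$. Their fourth moments add up to $O(1/N)$. So $(Z_1-\gamma Z_0)(\theta^*)\overset d\to\mathcal N(0,\gamma^2)$. Since $nu^{-r}=o(\sqrt N)$, (10) and (11) give
$$N^{-1/2}(S_1-\gamma S_0)(\theta_n)=(Z_1-\gamma Z_0)(\theta^*)+o_p(1)\quad\text{whenever }\theta_n\overset p\to\theta^*.\tag{13}$$

*Step 3: the random threshold.* Write $\theta[x]=(x^2\omega,x^2b,\lambda)$, so that $s_t(\theta[x])=xs_t(\theta)$. By (10), (11) and the ergodic theorem, $S_0(\hat\theta[x])/N\overset p\to x^{-\alpha}$ for each $x>0$. Hence $x_n=\hat e_{(n-N)}/u\overset p\to1$. With $x_n'=(1-1/n)x_n$ we have $S_0(\hat\theta[x_n])\le N\le S_0(\hat\theta[x_n'])$, and so
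$$(S_1-\gamma S_0)(\hat\theta[x_n'])-2\le N(\tilde\gamma-\gamma)\le(S_1-\gamma S_0)(\hat\theta[x_n]).$$
Part a) now follows from (13).

For b), note that $s_{n+1}(\hat\theta)/s_{n+1}(\theta^*)\overset p\to1$, because $D_{n+1}=O_p(1)$. Together with a) and $x_n\overset p\to1$, this gives $\tilde q(p)=s_{n+1}(\theta^*)(Ew_1/p)^\gamma(1+o_p(1))$. Lemma 2 b) and stationarity complete the proof. ∎

**Notation for Theorems 2 and 5.** We replace $\hat s_t$ throughout by $\bar s_t=\max\{\hat s_t,(1-1/n)s_t\}$, which is $\mathcal F_{t-1}$-measurable. By Lemma 2 a), w.o.p. this leaves the estimators unchanged. Let $I_t(x)=1\{Y_t>\bar s_tx\}$ and $I_t=I_t(u)$. By (9),
$$|x^\alpha E(I_t(x)\mid\mathcal G_{t-1})-w_t|\le C\{w_t/n+\Phi_t(x/2)\}.\tag{14}$$
Let $\pi_T^\circ=\underline\pi+\sum_i\eta_iI_{\tau_i(T)}$, where the sum runs over all earlier matches, whether or not they lie in the window.

**Lemma 3.** *a) We have $\hat\pi_T\le\pi_T^\circ$. Among any $n$ consecutive dates $T$, at most $Cn^{5/8}\log n$ have $\pi_T^\circ-\hat\pi_T>n^{-2}$.*

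*b) If $(\xi_t,g_t)$ is stationary and $g_t$ is integrable, then $Eg_{\tau_i(T)}=Eg_0$.*

*Proof.* a) We have $0\le\pi_T^\circ-\hat\pi_T\le(1-\eta)^{M_T}$, which is at most $n^{-2}$ if $M_T\ge M=\lceil2\sqrt n\log n\rceil$. Among the $n$ dates, only the first $M$ occurrences of each pattern can have $M_T<M$.

b) By Poincaré recurrence, $\tau_i$ is almost surely a bijection of $\mathbb Z$. Hence
$$Eg_{\tau_i(0)}=\sum_{k\ge1}E(g_{-k};\tau_i(0)=-k)=\sum_{k\ge1}E(g_0;\tau_i(k)=0)=Eg_0.\qquad∎$$

**Theorem 2.** *Proof.* Let $T=n+1$, and first fix $\nu\le1/(5\alpha)$. By Lemma 1 and dominated convergence, $d_n=1/n+E\Phi_1(u/2)\to0$.

*Step 1: the tail index.* For $x\in\{u,u^2\}$ we have $x^\alpha\le n^{2/5}$. The variables $I_t(x)-E(I_t(x)\mid\mathcal G_{t-1})$ are orthogonal, with variance at most $Cx^{-\alpha}$. By (14) and the ergodic theorem,
$$\frac{x^\alpha N_T(x)}n=\frac1n\sum_{t=1}^nw_t+O_p(d_n+n^{-3/10})\overset p\to Ew_1>0.\tag{15}$$
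Taking the ratio at the two thresholds gives $(1/\hat\gamma_T-\alpha)\log u\overset p\to0$. Thus $\hat\gamma_T-\gamma=o_p(1/\log n)$.

*Step 2: the exceedance probability.* Let $\bar v_t=E(v_t\mid\xi_t)$. By martingale convergence, $E|v_t-\bar v_t|\to0$ as $n\to\infty$. Put $U_t=I_t-E(I_t\mid\mathcal F_{t-1})$ and write
$$u^\alpha I_t=\bar v_t+g_t+u^\alpha U_t.$$
By (14), $E|g_t|\le E|v_t-\bar v_t|+Cd_n\to0$. Since $\bar v_t$ is a function of the pattern, $\bar v_{\tau_i(T)}=\bar v_T$ for all $i$.

For $k\ge1$, the variable $U_{\tau_k(t)}$ is $\mathcal F_{t-1}$-measurable, so $E(U_tU_{\tau_k(t)})=0$. Apply Lemma 3 b) to this product and to $U_t^2$. It follows that the variables $U_{\tau_i(T)}$, $i\ge1$, are orthogonal, with second moments at most $Cu^{-\alpha}$. Since $\sum\eta_i=1$ and $\sum\eta_i^2\le\eta$, Lemma 3 b) applied to $|g_t|$ gives
$$E|u^\alpha\pi_T^\circ-v_T|\le u^\alpha\underline\pi+E|v_T-\bar v_T|+E|g_T|+C(\eta u^\alpha)^{1/2}\to0.$$
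By Lemma 3 a) and stationarity, $P(\pi_T^\circ-\hat\pi_T>n^{-2})\to0$. The variable $v_T$ is positive and its law does not depend on $n$. Therefore $u^\alpha\hat\pi_T/v_T\overset p\to1$.

*Step 3: conclusion.* We have
$$\frac{\hat q_T(p)}{s_T(v_T/p)^\gamma}=\frac{\bar s_T}{s_T}\Big(\frac{u^\alpha\hat\pi_T}{v_T}\Big)^\gamma\Big(\frac{\hat\pi_T}p\Big)^{\hat\gamma_T-\gamma},$$
and $|\log(\hat\pi_T/p)|\le C\log n$ on the stated range. The right side therefore tends to one in probability, uniformly in $p$. Lemma 2 b) and stationarity give both assertions.

*Step 4: the data-driven threshold.* If $j<5\alpha$, then $EN_T(n^{1/j})\le Cn^{1-\alpha/j}=o(n^{4/5})$. If $j>5\alpha$, then $N_T(n^{1/j})/n^{4/5}\overset p\to\infty$ by (15). So, with probability tending to one, $\hat\jmath$ lies in $\mathcal J=\mathbb N\cap[5\alpha,5\alpha+1]$. This set has at most two elements, and Steps 1–3 apply to each. ∎

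**Theorem 3.** *Proof.* Let the $\varepsilon_t$ be IID and symmetric, with $P(|\varepsilon_t|>x)=x^{-\alpha}$ for $x\ge1$, and let $B_t$ be the sign of $\varepsilon_t$. For integers $L_1<L_2<\cdots$ to be chosen, let $g_j:\{-1,1\}^{L_j}\to\mathbb R$ be random tables. All their entries are independent of each other and of $\{\varepsilon_t\}$. Put $G_{jt}=g_j(B_{t-1},\dots,B_{t-L_j})$.

In the processes below, $B_t$ is also the sign of $Y_t$. For fixed tables, $G_{jt}$ is thus a function of past returns, and A2 holds because the process is a function of an IID sequence. The sign strings of length $L$ that precede two different dates coincide with probability $2^{-L}$, even if they overlap.

a) Let $0<\alpha_1<\alpha_2<\cdots$ tend to $\alpha$. Let $W_j\ge1$ be independent, with $P(W_j>x)=2^{-j}x^{-\alpha_j}$ for $x\ge1$, and give the entries of $g_j$ the law of $W_j$. For $r<\alpha_j$ we have $EW_j^r=1+2^{-j}r/(\alpha_j-r)$. Hence $V_k=\prod_{j>k}W_j$ has moments of all orders below $\alpha_{k+1}$.

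Set $L_1=1$, and suppose that $L_1,\dots,L_k$ have been chosen. Consider the auxiliary process
$$Y_t=\Big(\prod_{j\le k}G_{jt}\Big)V_{kt}\varepsilon_t,\tag{16}$$
where the $V_{kt}$ are IID copies of $V_k$, independent of everything else. For fixed tables, it has bounded volatility and IID innovations $V_{kt}\varepsilon_t$. By Breiman's lemma, applied to $W_{k+1}\cdot V_{k+1}\varepsilon_t$, it satisfies FR1 with index $\alpha_{k+1}$. Its CVaR is at least $cp^{-1/\alpha_{k+1}}$ for small $p$.

By hypothesis, $p_n^\gamma Q_n\overset p\to\infty$ under (16) for all fixed tables, and hence also for random tables. Choose $n_k>n_{k-1}$ such that, under (16) with random tables,
$$P(p_{n_k}^\gamma Q_{n_k}\le k)\le2^{-k}.$$
Then choose $L_{k+1}>L_k$ with $4n_k^22^{-L_{k+1}}\le2^{-k}$.

Now let $Y_t=\sigma_t\varepsilon_t$ with $\sigma_t=\prod_jG_{jt}$. With probability at least $1-2^{-k}$, the sign strings of length $L_{k+1}$ before the $2n_k$ sample dates are distinct, and then so are all longer strings. On this event, given $\{\varepsilon_t\}$ and $g_1,\dots,g_k$, the products $\prod_{j>k}G_{jt}$ at the sample dates are IID copies of $V_k$, as in (16). Thus $P(p_{n_k}^\gamma Q_{n_k}\le k)\le2^{1-k}$. By the Borel–Cantelli lemma and Fubini's theorem, for almost all tables, $p_{n_k}^\gamma Q_{n_k}\to\infty$ almost surely.

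For almost all tables, $\sigma_t$ also has moments of every order $r<\alpha$. Indeed, take $k$ with $\alpha_{k+1}>r$. The first $k$ factors of $\sigma_t$ are bounded, and the $r$th moment of the remaining product, averaged over the tables, is $EV_k^r<\infty$.

Fix tables with both properties. Then $q_{n+1}(p_n)=\sigma_{n+1}(2p_n)^{-\gamma}=O_p(p_n^{-\gamma})$, which proves a).

b) Let the entries be fair signs, and put $\log\sigma_t=\sum_j2^{-j}G_{jt}$. Choose increasing $n_k$ with $k\delta_{n_k}\le2^{-k}$, and increasing $L_k$ with $2n_k2^{-L_k}\le1/2$. With probability at least $1/2$, the entry of $g_k$ used at date $n_k+1$ is not used at any sample date. Reversing its sign then leaves $Q_{n_k}$ unchanged and moves $\log q_{n_k+1}(p_{n_k})$ by $2^{1-k}$. Counting $Q_{n_k}\le0$ as an infinite error, we get
$$P\big(|\log\{Q_{n_k}/q_{n_k+1}(p_{n_k})\}|\ge2^{-k}\big)\ge1/4.$$
By the reverse Fatou lemma, there are fixed tables for which the upper limit of these probabilities is at least $1/4$. Since $2^{-k}\ge k\delta_{n_k}$, part b) follows. ∎

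**Theorem 4.** *Proof.* a) Let $S=h_{t-L}^{1/2}$ and $\mathbf x=(x_0,\dots,x_{L-1})$. Given $S=s$ and $\mathbf Y_t=\mathbf x$, we have $h_{t-L+j}=g_j(s)^2$, where
$$g_j(s)^2=\lambda_0^js^2+\sum_{i<j}\lambda_0^{j-1-i}(\omega_0+b_0x_i^2).$$
The conditional density of $\mathbf Y_t$ at $\mathbf x$ given $S=s$ is
$$\Pi(s)=\prod_{j=0}^{L-1}\frac{f(x_j/g_j(s))}{g_j(s)}\sim c_1s^{-L}\quad(s\to\infty),\qquad c_1=f(0)^L\lambda_0^{-L(L-1)/4},$$
and $f_L(\mathbf x)=E\Pi(S)\in(0,\infty)$. Integration by parts gives
$$E(\Pi(S);S>s)\sim c_0c_1\frac{\kappa}{\kappa+L}s^{-\kappa-L}.$$
Since $g_L$ is increasing and $g_L(s)\sim\lambda_0^{L/2}s$, Bayes' formula yields
$$P(h_t^{1/2}>y\mid\mathbf Y_t=\mathbf x)\sim\frac{c_0c_1\kappa\,\lambda_0^{L(\kappa+L)/2}}{(\kappa+L)f_L(\mathbf x)}\,y^{-\kappa-L}.$$
As $\kappa+L<\alpha$, Breiman's lemma gives a).

b) Let $\bar F(y)=P(Y_t>y\mid\mathbf Y_t)$. By hypothesis, $\bar F(Q_p(\mathbf Y_t))/p=O_p(1)$. By a), $\bar F(Mp^{-\gamma})/p\to\infty$ almost surely for each $M>0$. Hence $P(Q_p(\mathbf Y_t)\le Mp^{-\gamma})\to0$. Since $q_t(p)\sim h_t^{1/2}(c/p)^\gamma$, part b) follows. ∎

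**Theorem 5.** *Proof.* It suffices to consider large $n$. All bounds are uniform in $n<T\le2n$. Let $\epsilon>0$ be small. By Lemma 1, A3 and Markov's inequality, w.o.p.
$$R_t\le n^\epsilon,\qquad\sigma_t\ge n^{-\epsilon},\qquad c_t\ge n^{-\epsilon},\qquad\omega\le s_t^2\le e^\ell\tag{17}$$
for all $1\le t\le2n$. When (17) holds at $t$, we have $\Phi_t(x/2)/w_t\le Cn^{(1+\beta)\epsilon}x^{-\beta}$. For small $\epsilon$, (14) then gives
$$E(I_t(x)\mid\mathcal G_{t-1})=w_tx^{-\alpha}(1+O(n^{-c}))\quad\text{uniformly in }x\ge u.\tag{18}$$

*Step 1: the filter cannot overstate volatility for long.* Under (17), $s_t^2$ cannot shrink by the factor $(1+\lambda)/2$ on $C\ell$ consecutive dates. So at least $cn/\ell$ dates in the window have $s_{t+1}^2\ge(1+\lambda)s_t^2/2$. By (4), these dates satisfy
$$R_t^2(\omega/\sigma_t^2+b\varepsilon_t^2)\ge(1-\lambda)/2.$$
By A3 and Azuma's inequality, w.o.p. at most $Cn^{1-\delta\epsilon}+n^{2/3}$ dates have $|\varepsilon_t|>n^\epsilon$. Hence at least $cn/\ell$ dates have $R_t\ge cn^{-\epsilon}$. Since $\epsilon$ is arbitrarily small, for each $\epsilon'>0$ we have, w.o.p.,
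$$n^{1-\epsilon'}\le\sum_{t=T-n}^{T-1}w_t\le n^{1+\epsilon'}.$$
By (18) and Azuma's inequality, for $x\in\{u,u^2\}$, w.o.p.
$$N_T(x)=x^{-\alpha}(1+O(n^{-c}))\sum_{t=T-n}^{T-1}w_t+O(n^{11/20}).\tag{19}$$
The first term is at least $cn^{3/5-\epsilon'}$. Therefore $|\hat\gamma_T-\gamma|\le n^{-c}$ w.o.p.

*Step 2: reduction to the threshold $u$.* Put $P_T=E(I_T\mid\mathcal G_{T-1})$. The event that (17) holds at $T$ and $|\hat\gamma_T-\gamma|\le n^{-c}$ belongs to $\mathcal G_{T-1}$. Since $p\le\hat\pi_T$, we can apply (18) on this event at $x=u(\hat\pi_T/p)^{\hat\gamma_T}$:
$$P(Y_T>\hat q_T(p)\mid\mathcal G_{T-1})=P_T\Big(\frac p{\hat\pi_T}\Big)^{\alpha\hat\gamma_T}(1+O(n^{-c}))=\frac{pP_T}{\hat\pi_T}(1+O(n^{-c})).$$
The event holds w.o.p., $p\ge n^{-A}$ and $1/\hat\pi_T\le n^{1/3}$. Hence
$$p^{-1}P(Y_T>\hat q_T(p))=E(I_T/\hat\pi_T)(1+O(n^{-c}))+O(1/n).$$
By Lemma 3 a),
$$\frac1n\sum_T\Big|\frac1{\hat\pi_T}-\frac1{\pi_T^\circ}\Big|\le Cn^{-1/24}\log n.$$
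It remains to prove that $n^{-1}\sum_TE(I_T/\pi_T^\circ)=1+O(n^{-c})$.

*Step 3: telescoping.* This is a multiplicative counterpart of the argument of Gibbs and Candès (2021). Let $x_T=(I_T+\underline\pi)/\pi_T^\circ\in[0,2/\underline\pi]$. After date $T$, the value of $\pi^\circ$ attached to the pattern $\xi_T$ becomes
$$(1-\eta)\pi_T^\circ+\eta(I_T+\underline\pi)=\pi_T^\circ\{1+\eta(x_T-1)\}.$$
All such values lie in $[\underline\pi,2]$. Taking logarithms and summing within each pattern gives
$$\Big|\sum_{T=n+1}^{2n}\log\{1+\eta(x_T-1)\}\Big|\le n^{1/8}\log(2/\underline\pi).$$
Now $|\eta(x_T-1)|\le2n^{-1/6}$ and $(x_T-1)^2\le2x_T/\underline\pi+1$. Also $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$. So the average $\bar x$ of the $x_T$ satisfies
$$|\bar x-1|\le Cn^{-3/8}\log n+2n^{-1/6}\bar x+n^{-1/2}.$$
Thus $\bar x=1+O(n^{-1/6})$ on every sample path.

It remains to remove $\underline\pi$ from the numerator of $x_T$. By Hölder's inequality, $1/w_T=s_T^\alpha/(c_T\sigma_T^\alpha)$ has a bounded moment of some positive order. Since $u^{-\alpha}\ge n^{-1/5}$, (18) gives $P(P_T<n^{-1/4})\le Cn^{-c}$. On the complementary event, $\underline\pi\le n^{-1/12}P_T$. Hence
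$$\frac1n\sum_TE\frac{\underline\pi}{\pi_T^\circ}\le Cn^{-c}+n^{-1/12}\,\frac1n\sum_TE\frac{I_T}{\pi_T^\circ}\le Cn^{-c}+n^{-1/12}E\bar x=O(n^{-c}).$$
This proves a).

*Step 4: part b).* Under A2 all terms of the sum in a) are equal, which gives the first assertion. Let
$$\Lambda_n=P(Y_{n+1}>\hat q_{n+1}(p)\mid\mathcal F_n)/p,\qquad\Lambda_n^0=P(Y_{n+1}>q_{n+1}(p)\mid\mathcal F_n)/p.$$
Both tend to one in probability, by Theorem 2 and Lemma 2 b). Since $E\Lambda_n\to1$ and $\Lambda_n^0\le1$, both converge in $L^1$, by Scheffé's lemma. Given $\mathcal F_n$, the two violation events are nested. Their symmetric difference therefore has probability $pE|\Lambda_n-\Lambda_n^0|=o(p)$.

Finally, (18) and (19) hold at $x=n^{1/j}$ for every fixed $j$, by the same argument. So $\hat\jmath\in\mathcal J$ w.o.p., and a union bound over $\mathcal J$ gives the result for $\hat\nu$. ∎

## References

Ahmad, A. A., Deme, E. H., Diop, A., Girard, S., Usseglio-Carleve, A., 2020. Estimation of extreme quantiles from heavy-tailed distributions in a location-dispersion regression model. *Electronic Journal of Statistics* 14, 4421–4456.

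Bailey, D. H., 1976. Sequential schemes for classifying and predicting ergodic processes. Ph.D. thesis, Stanford University.

Breiman, L., 1965. On some limit theorems similar to the arc-sin law. *Theory of Probability and Its Applications* 10, 323–331.

Chan, N. H., Deng, S.-J., Peng, L., Xia, Z., 2007. Interval estimation of value-at-risk based on GARCH models with heavy-tailed innovations. *Journal of Econometrics* 137, 556–576.

Chaouch, M., Bouchentouf, A. A., 2026. Conditional extreme market risk forecasting from intraday return curves. arXiv:2611.38974.

de Haan, L., Resnick, S. I., 1980. A simple asymptotic estimate for the index of a stable distribution. *Journal of the Royal Statistical Society B* 42, 83–87.

Devroye, L., 1982. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 4, 154–157.

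Einmahl, J. H. J., de Haan, L., Zhou, C., 2016. Statistics of heteroscedastic extremes. *Journal of the Royal Statistical Society B* 78, 31–51.

Gibbs, I., Candès, E., 2021. Adaptive conformal inference under distribution shift. *Advances in Neural Information Processing Systems* 34.

Girard, S., Stupfler, G., Usseglio-Carleve, A., 2021. Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. *Annals of Statistics* 49, 3358–3382.

Goldie, C. M., 1991. Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability* 1, 126–166.

Hall, P., Heyde, C. C., 1980. *Martingale Limit Theory and Its Application*. Academic Press.

Hill, B. M., 1975. A simple general approach to inference about the tail of a distribution. *Annals of Statistics* 3, 1163–1174.

Hoga, Y., 2019. Confidence intervals for conditional tail risk measures in ARMA–GARCH models. *Journal of Business & Economic Statistics* 37, 613–624.

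Kesten, H., 1973. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131, 207–248.

Kulik, R., Soulier, P., 2011. The tail empirical process for long memory stochastic volatility sequences. *Stochastic Processes and Their Applications* 121, 109–134.

Martins-Filho, C., Yao, F., Torero, M., 2018. Nonparametric estimation of conditional value-at-risk and expected shortfall based on extreme value theory. *Econometric Theory* 34, 23–67. arXiv:1612.08099.

McNeil, A. J., Frey, R., 2000. Estimation of tail-related risk measures for heteroscedastic financial time series: an extreme value approach. *Journal of Empirical Finance* 7, 271–300.

Morvai, G., Yakowitz, S., Algoet, P., 1997. Weakly convergent nonparametric forecasting of stationary time series. *IEEE Transactions on Information Theory* 43, 483–498.

Nelson, D. B., 1992. Filtering and forecasting with misspecified ARCH models I. *Journal of Econometrics* 52, 61–90.

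Ornstein, D. S., 1978. Guessing the next output of a stationary process. *Israel Journal of Mathematics* 30, 292–296.

Pasche, O. C., Lam, H., Engelke, S., 2025. Extreme conformal prediction: reliable intervals for high-impact events. arXiv:2505.08578.

Ryabko, B. Ya., 1988. Prediction of random sequences and universal coding. *Problems of Information Transmission* 24, 87–96.

Usseglio-Carleve, A., 2018. Estimation of conditional extreme risk measures from heavy-tailed elliptical random vectors. *Electronic Journal of Statistics* 12, 4057–4093.

Weissman, I., 1978. Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association* 73, 812–815.
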